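# Short Proofs of Optimality for Coupling-Based LLM Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the max-min detection theorem for the Correlated Channel watermark in Long's thesis. The theorem states that a uniformly random balanced partition of the vocabulary is optimal under a min-entropy constraint, and it gives the detection probability in closed form. Our proof rests on one observation: against a randomly shuffled token distribution, the expected imbalance of a bin is convex in the size of the bin. Jensen's inequality then handles every number of bins and every entropy level at once. We also give short proofs of the companion theorems on `SimplexWater` (in its corrected form), the Gumbel watermark, and `HeavyWater`.

## 1 Introduction

A watermark for a large language model (LLM) makes each generated token depend on side information shared with a detector. It is *distortion-free* if averaging over the side information returns the model's own next-token distribution. Designing one therefore means choosing a coupling, together with a test that works without access to the model.

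Long's thesis [1, Chapter 4], based on joint work with Tsur and others [2, 3], treats this design problem as a game against a worst-case token distribution. The thesis spans several topics and designates no single main theorem. We take its *Optimal max-min Detection* theorem as the main one, because it solves the game for partition tests at every entropy level. It answers the question:

> *How should the vocabulary be partitioned when the token distribution is chosen adversarially?*

The proof in [1] symmetrizes the law of the partition, decomposes it into permutation classes, reduces to a single class, and computes a hypergeometric sum for each class. The classes must then be compared. This is done by case analysis for two bins and largest token probability $\lambda\ge 1/3$. For other parameters, the balanced class is evaluated but is not compared with the others. We replace the reductions and the case analysis with one convexity inequality, which also covers the remaining parameters.

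### 1.1 Main Contributions

1. We prove the max-min detection theorem in full (Theorem 2). The same argument removes the assumption that the number of bins divides the vocabulary size.
2. We derive the optimality of `SimplexWater` from a covariance identity (Theorem 4). The bound printed in [1] is false, so we prove the corrected statement from the revised version of [3].
3. We obtain the *Gumbel Watermark as OT* and *Detection Gap* theorems from one exchange argument (Theorems 6 and 7). In [1], the first uses Kantorovich duality, epi-convergence, and subgradients. The second uses order statistics and perturbed Riemann sums. None of these tools is needed here.

Complete proofs are in Appendix A. They assume no result of [1–3].

### 1.2 Related Works

**Watermark design.** Random vocabulary partitions were introduced by Kirchenbauer et al. [4], and the Gumbel watermark by Aaronson [5]. The formulations and theorems treated here are due to [1–3]. We retain two elementary steps of their analysis, the reduction to extreme token distributions and the final hypergeometric count, and prove both again. The same extreme distributions appear in Li et al. [6].

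**Convexity of partial sums.** For convex $h$ and i.i.d. nonnegative $Z_i$, the convexity of $n\mapsto\mathbb E\,h(Z_1+\dots+Z_n)$ is classical [7]. Related inequalities for exchangeable variables appear in [8]. Our contribution is to apply this argument to a shuffled token distribution. For binary scores we use Plotkin's double count [9], as [3] does.

**Optimal transport (OT).** The link between additive random utilities and OT is well known [10]. Gloaguen et al. [11] obtain the Gumbel rule as an optimizer when the side information is continuous, whereas Theorem 6 concerns the limit of finite problems. Our exchange argument is a finite version of the acyclic exchange digraph of Bansil and Kitagawa [12, Section 2].

## 2 Problem Setting

The vocabulary is $[m]=\{1,\dots,m\}$, with $m\ge2$. The side information $S$ is uniform on $[k]$. A *coupling* for a token distribution $P$ is a joint law of $(X,S)$ with $X\sim P$. The min-entropy constraint is
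$$
\mathcal P_\lambda\triangleq\{P:\ \max_x P(x)\le\lambda\},\qquad 1/m\le\lambda\le1 .
$$
For $\lambda<1/m$ this set is empty. Put $t=\lfloor1/\lambda\rfloor$ and
$$
q_\lambda\triangleq(\underbrace{\lambda,\dots,\lambda}_{t},\,1-t\lambda,\,0,\dots,0).
$$
If $t=m$, the entry $1-t\lambda$ is zero and is omitted.

For a score function $f:[m]\times[k]\to\mathbb R$, the *detection gap* and its worst-case value are
$$
\Psi_f(P)\triangleq\max_{\pi}\ \mathbb E_\pi f(X,S)-\mathbb E_{P\times P_S}f(X,S),
\qquad
\mathsf D_\lambda(f)\triangleq\min_{P\in\mathcal P_\lambda}\Psi_f(P),
$$
where $\pi$ ranges over the couplings for $P$. A maximizer is called an *optimal coupling*. For $i\ne j$, let $P_{ij}$ put mass $\lambda$ on token $i$ and mass $1-\lambda$ on token $j$.

**Lemma 1 (Extreme distributions).** *The set $\mathcal P_\lambda$ is the convex hull of the rearrangements of $q_\lambda$. If $\lambda\in[\frac12,1)$, then $\mathsf D_\lambda(f)=\min_{i\ne j}\Psi_f(P_{ij})$.*

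## 3 Optimizing the Partition

The Correlated Channel watermark uses a public partition $b\in[k]^m$, which places token $x$ in bin $b_x$. Alice flips a fair coin. She either draws $X\sim P$ independently of $S$, or watermarks $X$ using a coupling that maximizes $\Pr(b_X=S)$. Bob declares a watermark when $b_X=S$.

Let $p_s=\sum_{x:b_x=s}P(x)$ be the mass of bin $s$, and define the *imbalance*
$$
g(P,b)\triangleq\sum_{s=1}^k\Big|p_s-\frac1k\Big| .
$$
Without the watermark, a match has probability $1/k$. Under any coupling, $\Pr(b_X=S=s)\le\min(p_s,1/k)$. All these bounds are attained by assigning those masses first and pairing the leftover mass arbitrarily. The best match probability is thus $\sum_s\min(p_s,1/k)=1-g(P,b)/2$, and Bob is correct with probability
$$
R_d(P,b)=1-\frac1{2k}-\frac14\,g(P,b).\tag{1}
$$
The designer chooses the law of a random partition $B$, and the adversary chooses $P$ knowing that law:
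$$
R_d^\star(\lambda)\triangleq\max_{P_B}\ \min_{P\in\mathcal P_\lambda}\ \mathbb E\,R_d(P,B).
$$

**Theorem 2 (Optimal max-min detection; [1], [2, Theorem 3]).** *Let $k$ divide $m$, and let $1/m\le\lambda\le1$. The value $R_d^\star(\lambda)$ is attained by drawing $B$ uniformly from the partitions with $m/k$ tokens in every bin. Moreover,*
$$
R_d^\star(\lambda)=1-\frac1{2k}-\frac k4\sum_{c=0}^{t}\frac{\binom{m/k}{c}\binom{m-m/k}{t-c}}{\binom mt}
\left(\theta_c\Big|c\lambda+1-t\lambda-\frac1k\Big|+(1-\theta_c)\Big|c\lambda-\frac1k\Big|\right),\tag{2}
$$
*where $\theta_c=\frac{m/k-c}{m-t}$. If $t=m$, the two absolute values coincide and we set $\theta_c=0$.*

The idea is to let the adversary play a uniformly random rearrangement $Z=(Z_1,\dots,Z_m)$ of $q_\lambda$. A bin containing $n$ tokens then has expected imbalance
$$
\varphi(n)\triangleq\mathbb E\,\Big|Z_1+\dots+Z_n-\frac1k\Big|,\qquad n=0,\dots,m,\tag{3}
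$$
whichever tokens it contains. Extend $\varphi$ to $[0,m]$ by linear interpolation. We show in Appendix A.2 that $\varphi$ is convex, so equal bins are best.

**Remark 3 (Any vocabulary size).** If $k$ does not divide $m$, shuffle uniformly a partition whose bin sizes are $\lfloor m/k\rfloor$ or $\lceil m/k\rceil$. Since $\varphi$ is linear between these integers, the expected imbalances of the bins still sum to $k\varphi(m/k)$. The same proof shows that this design is optimal and that $R_d^\star(\lambda)=1-\frac1{2k}-\frac k4\varphi(m/k)$.

## 4 `SimplexWater`: Binary Scores

We next allow any binary score and restrict to $\lambda\ge\frac12$. For $m=2^r$, identify the tokens with $\mathbb F_2^r$. The *balanced simplex score* of [3] has $k=2(m-1)$ and is given by
$$
f_{\mathsf{bal}}\big(x,(v,c)\big)=\langle v,x\rangle+c \pmod 2,\qquad v\in\mathbb F_2^r\setminus\{0\},\quad c\in\mathbb F_2 .
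$$

**Theorem 4 (`SimplexWater` optimality; [3, Theorems 1 and 2]).** *Let $\lambda\in[\frac12,1)$. For every $m$, $k$, and $f:[m]\times[k]\to\{0,1\}$,*
$$
\mathsf D_\lambda(f)\le\min\Big\{\frac{m}{4(m-1)},\ 1-\lambda\Big\}.
$$
*When $m$ is a power of two, $f_{\mathsf{bal}}$ attains this bound.*

The thesis states the upper bound $\frac{m(1-\lambda)}{2(m-1)}$ instead. This agrees with Theorem 4 at $\lambda=\frac12$ but fails in general. For $m=4$ and $\lambda=\frac34$ it equals $\frac16$, whereas $\mathsf D_\lambda(f_{\mathsf{bal}})=\frac14$. The correction is due to the authors of [3].

## 5 Gumbel and `HeavyWater`: Continuous Scores

Now let $f(x,s)$, for $x\in[m]$ and $s\ge1$, be i.i.d. from a continuous distribution with mean $\mu$ and finite variance. Write $f_k$ for the restriction to $s\in[k]$. Given $P$ and real offsets $a_x$ on its support, define
$$
Y(s)\triangleq\operatorname*{arg\,max}_{x:\,P(x)>0}\ \big(f(x,s)+a_x\big).\tag{4}
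$$
Almost surely, the maximizer is unique for every $s$. Both theorems of this section follow by choosing the offsets in the next lemma.

**Lemma 5 (Optimal couplings follow the arg max).** *Suppose that $Y(1)\sim P$. Let $\varepsilon_k$ be the largest value of $\pi(X\ne Y(S))$ over the optimal couplings $\pi$ for $P$ and $f_k$. Then, almost surely,*
$$
\varepsilon_k\to0\qquad\text{and}\qquad\Psi_{f_k}(P)\to\mathbb E f(Y(1),1)-\mu .
$$

The Gumbel watermark outputs $Y(S)$, using standard Gumbel scores and $a_x=\log P(x)$.

**Theorem 6 (Gumbel watermark as OT; [1], [3, Theorem 3]).** *Fix $P$ and let the scores be standard Gumbel. Almost surely, as $k\to\infty$, the total variation distance between any optimal coupling for $f_k$ and the coupling of the Gumbel watermark tends to zero.*

**Theorem 7 (Detection gap; [1], [3, Theorem 4]).** *Let $\lambda\in[\frac12,1)$, and let $Q$ be the quantile function of the difference of two independent scores. Then, almost surely,*
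$$
\lim_{k\to\infty}\mathsf D_\lambda(f_k)=\int_{1-\lambda}^1Q(u)\,du .
$$

Since only finite variance is required, Theorem 7 covers the lognormal scores used by `HeavyWater`.

## 6 Conclusion

Balanced partitions are optimal because a shuffled adversary makes the cost of each bin a convex function of its size. The binary-score theorem reduces to bounding a covariance. The two continuous-score theorems follow because an optimal coupling admits no improving cycle.

**Limitations.** As in [1], the results concern a single token, ideal uniform side information, and exact couplings. Theorem 2 optimizes over partition tests only. Theorems 6 and 7 hold the vocabulary fixed as $k$ grows.

## References

[1] X. (Carol) Long. *Trustworthy AI: Ensuring Reliability and Accountability from Models to Agents.* Ph.D. thesis, Harvard University, 2026. arXiv:2605.08964.

[2] D. Tsur, C. X. Long, C. M. Verdun, H. Hsu, H. Permuter, and F. P. Calmon. Optimized couplings for watermarking large language models. *ISIT*, 2025. arXiv:2505.08878.

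[3] D. Tsur, C. X. Long, C. M. Verdun, H. Hsu, C.-F. Chen, H. Permuter, S. Vithana, and F. P. Calmon. HeavyWater and SimplexWater: Distortion-free LLM watermarks for low-entropy distributions. *NeurIPS*, 2025. Theorem numbers refer to the revised version of arXiv:2506.06409.

[4] J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers, and T. Goldstein. A watermark for large language models. *ICML*, 2023.

[5] S. Aaronson. Watermarking of large language models. Talk, Simons Institute, 2023.

[6] X. Li, F. Ruan, H. Wang, Q. Long, and W. J. Su. A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. *Annals of Statistics*, 2025.

[7] M. Shaked and J. G. Shanthikumar. *Stochastic Orders.* Springer, 2007.

[8] P. J. Boland, F. Proschan, and Y. L. Tong. Some majorization inequalities for functions of exchangeable random variables. *IMS Lecture Notes–Monograph Series* 16:85–91, 1990.

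[9] M. Plotkin. Binary codes with specified minimum distance. *IRE Transactions on Information Theory* 6:445–450, 1960.

[10] A. Galichon. *Optimal Transport Methods in Economics.* Princeton University Press, 2016.

[11] T. Gloaguen, R. Staab, N. Jovanović, and M. Vechev. A unified framework for LLM watermarks. arXiv:2602.06754, 2026.

[12] M. Bansil and J. Kitagawa. Quantitative stability in the geometry of semi-discrete optimal transport. arXiv:2002.02022, 2020.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

If two entries of $P\in\mathcal P_\lambda$ lie in $(0,\lambda)$, a small mass can be moved between them in either direction, so $P$ is not a vertex. A vertex therefore has at most one such entry, which makes it a rearrangement of $q_\lambda$. A polytope is the convex hull of its vertices, and the first claim follows.

For $\lambda\in[\frac12,1)$, the rearrangements are the $P_{ij}$. A mixture of couplings is a coupling for the mixed token distribution, so $\Psi_f$ is concave. Its minimum is therefore attained at some $P_{ij}$. $\square$

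### A.2 Proof of Theorem 2

Let $h(z)=|z-1/k|$, and let $Z$ and $\varphi$ be as in (3). By (1), it suffices to show that
$$
\min_{P_B}\ \max_{P\in\mathcal P_\lambda}\ \mathbb E\,g(P,B)=k\,\varphi(m/k),
$$
with the minimum attained by the balanced design, and then to evaluate $\varphi(m/k)$.

**Converse.** Since $h$ is convex, for $u,v\ge0$ we have
$$
h(w+u+v)-h(w+u)\ \ge\ h(w+v)-h(w).
$$
For $1\le n<m$, take $w=Z_1+\dots+Z_{n-1}$, $u=Z_n$, and $v=Z_{n+1}$. The sums $w+u$ and $w+v$ have the same law, so taking expectations gives
$$
\varphi(n+1)-\varphi(n)\ \ge\ \varphi(n)-\varphi(n-1).
$$
Thus $\varphi$ is convex. For any partition $b$, with bin sizes $n_1+\dots+n_k=m$, Jensen's inequality gives
$$
\mathbb E\,g(Z,b)=\sum_{s=1}^k\varphi(n_s)\ \ge\ k\,\varphi(m/k).
$$
Now let $B$ have any law, and take $Z$ independent of it. Since $Z$ always lies in $\mathcal P_\lambda$,
$$
\max_{P\in\mathcal P_\lambda}\mathbb E\,g(P,B)\ \ge\ \mathbb E\,g(Z,B)\ \ge\ k\,\varphi(m/k).
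$$

**Achievability.** Let $B$ be a uniform balanced partition. Each bin is a uniform subset of size $m/k$, so $\mathbb E\,g(P,B)=k\varphi(m/k)$ for every rearrangement $P$ of $q_\lambda$. The function $g$ is convex in $P$. By Lemma 1, $\mathbb E\,g(P,B)\le k\varphi(m/k)$ on all of $\mathcal P_\lambda$.

**Closed form.** We have $\varphi(m/k)=\mathbb E\,h(q_\lambda(T))$, where $T$ is a uniform subset of $[m]$ of size $m/k$. The set $T$ contains exactly $c$ of the tokens $1,\dots,t$ with the hypergeometric probability $\binom{m/k}{c}\binom{m-m/k}{t-c}\big/\binom mt$. Given this, it contains token $t+1$ with probability $\theta_c$. Its mass is $c\lambda+1-t\lambda$ if it does, and $c\lambda$ otherwise. Hence $\varphi(m/k)$ is the sum in (2). $\square$

### A.3 Proof of Theorem 4

Suppose $X$ takes values in $\{i,j\}$. Put $J=\mathbf 1\{X=j\}$ and $W=f(j,S)-f(i,S)\in\{-1,0,1\}$. Since $f(X,S)=f(i,S)+JW$, the gap achieved by a coupling is $\operatorname{Cov}(J,W)$.

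**Converse.** The uniform distribution on $\{i,j\}$ belongs to $\mathcal P_\lambda$, and every coupling for it satisfies
$$
\operatorname{Cov}(J,W)=\mathbb E\big[(J-\tfrac12)W\big]\le\tfrac12\Pr(W\ne0).
$$
A column $f(\cdot,s)$ with $w$ ones separates $w(m-w)\le m^2/4$ of the $\binom m2$ pairs of tokens. Some pair therefore has $\Pr(W\ne0)\le\frac{m}{2(m-1)}$, which gives the first bound.

For the second bound, order any two tokens so that $\mathbb EW\ge0$. Every coupling for $P_{ij}$ then has $\operatorname{Cov}(J,W)\le\mathbb E[JW]\le\mathbb EJ=1-\lambda$.

**Achievability.** Take $f=f_{\mathsf{bal}}$ and $i\ne j$. Exactly $m/2$ of the $m-1$ nonzero vectors $v$ satisfy $\langle v,i+j\rangle=1$, and flipping $c$ changes the sign of $W$. Hence
$$
\Pr(W=1)=\Pr(W=-1)=\beta\triangleq\frac m{4(m-1)} .
$$
In particular, $\mathbb EW=0$ and $\Pr(W\ge0)\ge\frac12\ge1-\lambda$. We can therefore build a coupling for $P_{ij}$ that places the mass $1-\lambda$ of token $j$ first on $\{W=1\}$, and any remainder on $\{W=0\}$. Its gap is $\mathbb E[JW]=\min(\beta,1-\lambda)$. Lemma 1 completes the proof. $\square$

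### A.4 Proof of Lemma 5

**Exchange argument.** Fix $k$, a realization of the scores with no ties in (4), and an optimal coupling $\pi$. For distinct tokens $y$ and $x$, draw an arrow $y\to x$ if $\pi(x,s)>0$ for some $s$ with $Y(s)=y$.

Suppose there is a cycle $x_0\to x_1\to\dots\to x_\ell=x_0$. Choose $s_1,\dots,s_\ell$ with $Y(s_i)=x_{i-1}$ and $\pi(x_i,s_i)>0$. For each $i$, move the same small mass from $(x_i,s_i)$ to $(x_{i-1},s_i)$. This preserves both marginals and, by (4), strictly increases $\mathbb E_\pi[f(X,S)+a_X]$. Since $\mathbb E_\pi a_X$ depends only on $P$, this contradicts optimality.

The arrows are thus acyclic, so there is a numbering $\rho:[m]\to\{0,\dots,m-1\}$ that strictly increases along them. On the support of $\pi$,
$$
\mathbf 1\{X\ne Y(S)\}\le\rho(X)-\rho(Y(S)).
$$
The law of $Y(S)$ is the empirical distribution $\widehat P_k$ of $Y(1),\dots,Y(k)$. Taking expectations under $\pi$ gives
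$$
\pi\big(X\ne Y(S)\big)\le\sum_x\rho(x)\big(P(x)-\widehat P_k(x)\big)\le(m-1)\,\mathsf{TV}(P,\widehat P_k).
$$
The $Y(s)$ are i.i.d. with law $P$, so $\varepsilon_k\to0$ almost surely by the strong law of large numbers.

**Limit of the gap.** Let $M_s=\max_x|f(x,s)|$, which has a finite second moment. For an optimal $\pi$, the Cauchy–Schwarz inequality gives
$$
\Big|\mathbb E_\pi f(X,S)-\frac1k\sum_{s=1}^kf(Y(s),s)\Big|\le2\Big(\varepsilon_k\cdot\frac1k\sum_{s=1}^kM_s^2\Big)^{1/2}.
$$
By the strong law, almost surely the right side tends to zero, the average on the left tends to $\mathbb Ef(Y(1),1)$, and $\mathbb E_{P\times P_S}f(X,S)$ tends to $\mu$. $\square$

### A.5 Proof of Theorem 6

Take $a_x=\log P(x)$ on the support of $P$. The variables $e^{-f(x,1)}/P(x)$ are independent exponentials with rates $P(x)$, and $Y(1)$ is the index of the smallest. Hence $Y(1)\sim P$, and Lemma 5 applies.

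The Gumbel watermark puts mass $1/k$ on each pair $(Y(s),s)$. Its total variation distance from a coupling $\pi$ is therefore $\pi(X\ne Y(S))$. For optimal $\pi$, this is at most $\varepsilon_k$, which tends to zero almost surely. $\square$

### A.6 Proof of Theorem 7

By Lemma 1, it suffices to find the limit of $\Psi_{f_k}(P_{ij})$ for each of the finitely many pairs $i\ne j$. Let $\Delta=f(i,1)-f(j,1)$ and $\tau=Q(1-\lambda)$. The distribution function $F$ of $\Delta$ is continuous, so $F(\tau)=1-\lambda$.

Take $a_i=0$ and $a_j=\tau$. Almost surely, $Y(1)=i$ exactly when $\Delta>\tau$. Thus $Y(1)\sim P_{ij}$ and $f(Y(1),1)=f(j,1)+\Delta\,\mathbf 1\{\Delta>\tau\}$. Lemma 5 gives, almost surely,
$$
\Psi_{f_k}(P_{ij})\longrightarrow\mathbb E\big[\Delta\,\mathbf 1\{\Delta>\tau\}\big]=\int_{1-\lambda}^1Q(u)\,du .
$$
The last equality holds because $\Delta$ has the law of $Q(U)$ for $U$ uniform on $(0,1)$, and $Q(u)>\tau$ if and only if $u>F(\tau)$. $\square$
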